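\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SP}{\mathrm{SP}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stability of Gibbard's Theorems under Local Partial Strategyproofness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial strategyproofness \citep{MS21} weakens strategyproofness by means of a bound $r\in(0,1]$, where $r=1$ is the exact requirement.
We ask whether a bound close to $1$ admits substantially new randomized voting mechanisms.
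For $m\ge3$ alternatives and unrestricted strict preferences, we show that it does not, however many agents there are.
Every $r$-locally partially strategyproof mechanism is within total variation distance $O(m^7(1-r))$ of a single strategyproof mechanism at all profiles.
If it is unanimous, then it is within $O(m(1-r))$ of a random dictatorship.
The latter bound is optimal up to a constant factor whenever $m(1-r)\le1$ and there are at least $m-1$ agents.
The first result follows from a more general one: the distance of an arbitrary voting mechanism from strategyproofness equals its largest violation of Maskin monotonicity, up to a factor that is polynomial in $m$ and independent of the number of agents.
\end{abstract}

\noindent\textbf{Keywords:} Voting, Strategyproofness, Partial Strategyproofness, Local Sufficiency, Random Dictatorship, Stability

\medskip
\noindent\textbf{JEL:} D71, D82

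\section{Introduction}

A \emph{voting mechanism} collects the agents' rankings of a finite set of alternatives and selects a lottery over these alternatives.
It is \emph{strategyproof} if no agent can raise its expected utility by misreporting, whatever its preference intensities.
\citet{G77} determined all such mechanisms.
Each is a mixture of mechanisms that consult only one agent or use only two alternatives, and the unanimous ones are random dictatorships.
\citet{MS21} proposed the weaker requirement of \emph{$r$-partial strategyproofness}, which covers only those agents whose normalized utility shrinks by at least a factor $r$ from each choice to the next.
They developed it for assignment problems, but it applies equally to voting.

The \emph{local} version of an incentive requirement rules out only profitable swaps of two adjacent alternatives.
Local constraints suffice for strategyproofness \citep{C12} and for its lexicographic variant \citep{Cho16}.
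For assignment mechanisms, \citet{MS20} showed that the local constraints with bound $r$ imply the global ones with bound $r^2$.
These results tell us how to verify the constraints, but not which mechanisms the relaxed constraints make available.
If $r$ is close to $1$, must a mechanism be a perturbation of a strategyproof one?
With many agents, small individual violations might add up to a large effect.
This happens when strategyproofness is relaxed additively: \citet{BP11} showed that every deterministic voting rule can then be approximated in large electorates.

We prove that it does not happen under partial strategyproofness.
Our results hold for $m\ge3$ alternatives and unrestricted strict preferences, and our upper bounds do not depend on the number of agents.
First, every $r$-locally partially strategyproof mechanism is within distance $O(m^7(1-r))$ of a strategyproof one.
We derive this from an estimate of the distance from strategyproofness that holds for arbitrary mechanisms.
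Second, if the mechanism is also unanimous, then it is within $O(m(1-r))$ of a random dictatorship.
Third, with at least $m-1$ agents, a distance of order $\min\{1,m(1-r)\}$ from all random dictatorships is attained.
Thus, in large electorates, the random dictatorship theorem breaks down precisely when $1-r$ reaches the order $1/m$.

Several robust forms of Gibbard's results are known.
\citet{DPS07} obtain random dictatorship in the limit of ever finer utility grids, for a fixed set of agents.
\citet{LLP15} and \citet{BLR22} prove bounds that do not depend on the number of agents, but they relax unanimity or efficiency and impose their incentive constraints for all utility functions.
\citet{L25} restricts the set of utility functions and studies which decisiveness requirements become attainable.
Quantitative Gibbard--Satterthwaite theorems \citep[e.g.,][]{MR15} concern deterministic rules at random profiles.
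Our main tool comes from functional analysis: it is the theorem of \citet{KR83} on nearly additive set functions, together with the method behind it.

\section{Formal Model}

A \emph{setting} $(N,M)$ has a set $N=\{1,\dots,n\}$ of \emph{agents} and a set $M$ of $m\ge3$ \emph{alternatives}.
Let $\mathcal P$ be the set of all strict \emph{preference orders} on $M$, and write $P_i:a\succ b$ if $P_i$ ranks $a$ above $b$.
The \emph{upper contour set} of $c$ is $U(c,P_i)=\{a\in M\mid P_i:a\succ c\}$.
For a \emph{profile} $P\in\mathcal P^N$, let $N_a(P)$ be the set of agents who rank $a$ first, and let $N_{ab}(P)$ be the set of agents who rank $a$ above $b$.
A \emph{swap} exchanges two adjacent alternatives in one agent's order.
A \emph{utility function} $u\in\mathbb R^M$ is \emph{consistent} with $P_i$ if $P_i:a\succ b$ implies $u(a)>u(b)$.

A \emph{mechanism} $\varphi$ maps each profile $P$ to a lottery $\varphi(P)=(\varphi_a(P))_{a\in M}$, whose expected utility is $u\cdot\varphi(P)$.
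The lottery that selects $a$ with certainty is $e_a$.
A mechanism is \emph{unanimous} if $\varphi(P)=e_a$ whenever $N_a(P)=N$, and \emph{anonymous} if it is invariant under permutations of the agents.
It is \emph{unilateral} if it depends on only one agent's report, and \emph{duple} if all its lotteries are supported on one fixed pair of alternatives.
For a probability vector $w$ on $N$, the \emph{random dictatorship} $\RD^w$ selects $a$ with probability $\sum_{i\in N_a(P)}w_i$.

We compare mechanisms by their total variation distance at the worst profile,
\begin{equation}
d(\varphi,\psi)=\max_{P\in\mathcal P^N}\ \sum_{a\in M}\max\{0,\psi_a(P)-\varphi_a(P)\}.
\end{equation}
Throughout, $O(x)$ denotes a quantity of either sign whose absolute value is at most $Cx$ for an absolute constant $C$.
In particular, $C$ does not depend on $n$, $m$, $r$, or the mechanism.

\section{Notions of Strategyproofness}

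We begin with the exact requirement.

\begin{definition}[Strategyproofness]
A mechanism $\varphi$ is \emph{strategyproof} if
\begin{equation}\label{eq:ic}
u\cdot\varphi(P_i,P_{-i})\ge u\cdot\varphi(P_i',P_{-i})
\end{equation}
for every agent $i$, profile $(P_i,P_{-i})$, misreport $P_i'$, and utility function $u$ consistent with $P_i$.
We write $d(\varphi,\SP)$ for the distance from $\varphi$ to the nearest strategyproof mechanism.
\end{definition}

The relaxations of \citet{MS20,MS21} keep only some of these inequalities.

\begin{definition}[Partial and Local Partial Strategyproofness]
Let $r\in(0,1]$.
A utility function $u$ satisfies \emph{URBI$(r)$} (uniformly relatively bounded indifference) if $u(a)>u(b)$ implies
\begin{equation}
u(b)-\min u\le r\,(u(a)-\min u).
\end{equation}
A mechanism is \emph{$r$-partially strategyproof} if \eqref{eq:ic} holds whenever $u$ is consistent with $P_i$ and satisfies URBI$(r)$.
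It is \emph{$r$-locally partially strategyproof} if this holds for all misreports $P_i'$ that differ from $P_i$ by one swap.
\end{definition}

Our upper bounds assume only the local requirement, whereas the mechanism in our lower bound meets the global one.

The last notion measures violations of a probabilistic form of Maskin monotonicity, which says that an alternative should not lose probability if it falls below no other alternative in anyone's order.

\begin{definition}[Monotonicity Defect]
The \emph{monotonicity defect} $\eta(\varphi)\ge0$ is the maximum of $\varphi_c(P)-\varphi_c(P')$ over all alternatives $c$ and all profiles $P,P'$ such that $U(c,P_i')\subseteq U(c,P_i)$ for every $i\in N$.
\end{definition}

\section{Stability}

Two classical facts describe the exact case.

\begin{fact}[\citealp{G77}]\label{fact:swap}
A mechanism is strategyproof if and only if every swap that moves some alternative $b$ above some alternative $a$ changes the lottery by a nonnegative multiple of $e_b-e_a$.
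\end{fact}

\begin{fact}[\citealp{G77}]\label{fact:gibbard}
Every strategyproof mechanism is a convex combination of strategyproof unilateral and duple mechanisms.
Every unanimous strategyproof mechanism is a random dictatorship.\footnote{Gibbard's statement of the second part assumes ex post efficiency. See \citet{S11} for the version with unanimity.}
\end{fact}

In a fixed setting, compactness shows that $r$-locally partially strategyproof mechanisms approach the strategyproof ones as $r\to1$.
However, this argument says nothing about a fixed $r$ and a growing electorate.
Our first result is uniform in the number of agents.

\begin{theorem}\label{thm:psp}
In any setting $(N,M)$, every $r$-locally partially strategyproof mechanism $\varphi$ satisfies
\[
d(\varphi,\SP)=O\bigl(m^7(1-r)\bigr).
\]
\end{theorem}

By Fact~\ref{fact:gibbard}, $\varphi$ is therefore close to one mixture of unilateral and duple mechanisms at all profiles simultaneously, and it inherits the limitations of such mixtures.
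For example, if $n\ge3$, no strategyproof mechanism guarantees Condorcet winners a probability above $2/m$ \citep{BLR22}.
Hence no $r$-locally partially strategyproof mechanism guarantees them more than $2/m+O(m^7(1-r))$.

The proof, in Appendix~\ref{app:psp}, shows that the side effects of a swap are small \emph{relative to} the probability gained by the alternative that moves up.
When many agents raise the same alternative, these gains sum to at most $1$.
This keeps the monotonicity defect small, and the following general theorem then applies.

\begin{theorem}\label{thm:defect}
In any setting $(N,M)$, every mechanism $\varphi$ satisfies
\[
\tfrac12\,\eta(\varphi)\le d(\varphi,\SP)\le O\bigl(m^6\,\eta(\varphi)\bigr).
\]
\end{theorem}

Appendix~\ref{app:defect} contains the proof.
Theorem~\ref{thm:defect} means that, if a mechanism is far from all strategyproof ones, then just two profiles and one alternative witness this, regardless of the size of the electorate.
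It also gives the distance an interpretation in terms of incentives.

\begin{corollary}\label{cor:coalition}
Let $\gamma(\varphi)$ be the supremum of the gains, for utilities in $[0,1]$, that a group of agents with the same preference order can obtain by all submitting the same misreport.
Then $\gamma(\varphi)/2\le d(\varphi,\SP)\le C_m\gamma(\varphi)$, where $C_m$ depends only on $m$.
\end{corollary}

\begin{proof}
Changing one report at a time shows that $\gamma=0$ for strategyproof mechanisms, which gives the lower bound.
For the upper bound, take $c,P,P'$ as in the definition of $\eta$, and split the agents into at most $(m!)^2$ groups according to $(P_i,P_i')$.
Let each group in turn move in three steps: it brings $U(c,P_i')$ to the top by reordering the alternatives above $c$, it raises $c$ to just below this set, and it switches to $P_i'$.
In each step, the new upper contour set $V$ of $c$ is an initial segment of both the old and the new order, so its probability changes by at most $\gamma$.
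The set $V\cup\{c\}$ is an initial segment of the new order, so its probability falls by at most $\gamma$.
Thus $\eta\le6(m!)^2\gamma$, and Theorem~\ref{thm:defect} applies.
\end{proof}

We now turn to unanimous mechanisms, for which we determine the dependence on $m$ as well.

\begin{theorem}\label{thm:rd}
In any setting $(N,M)$, if $\varphi$ is unanimous and $r$-locally partially strategyproof, then there is a probability vector $w$ with
\[
d(\varphi,\RD^w)=O\bigl(m(1-r)\bigr).
\]
If $\varphi$ is also anonymous, then $w$ can be taken to be uniform.
\end{theorem}

The proof is in Appendix~\ref{app:rd}.
One might hope to remove the factor $m$, but Theorem~\ref{thm:tight} rules this out.

\begin{theorem}\label{thm:tight}
In any setting $(N,M)$ with $n\ge m-1$ and for any $r\in(0,1)$, there is a unanimous, $r$-partially strategyproof mechanism $\varphi$ such that
\begin{enumerate}[1.]
\item $d(\varphi,\RD^w)\ge\min\{m(1-r)/12,\ 1/4\}$ for every $w$, and
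\item $d(\varphi,\SP)\ge\min\{(1-r)/16,\ 1/(8m)\}$.
\end{enumerate}
\end{theorem}

The construction, in Appendix~\ref{app:tight}, shifts probability to a compromise that nobody ranks first.
Together, Theorems~\ref{thm:rd} and~\ref{thm:tight} show that, for $n\ge m-1$, the largest possible distance from the random dictatorships is $\Theta(\min\{1,m(1-r)\})$, under both the local and the global requirement.
The second statement shows that the linear dependence on $1-r$ in Theorem~\ref{thm:psp} is optimal.

\begin{remark}
Theorem~\ref{thm:psp} has no counterpart, uniform in $n$, for additive bounds on individual gains.
Let $n$ be even, and draw two agents independently and uniformly.
Select their first choice if they agree on it, and a fixed alternative $z$ otherwise.
No agent with utilities in $[0,1]$ can gain more than $2/n$.
Now let all agents report $a\succ b\succ\dots\succ z$.
If half of them swap $a$ and $b$, the probability of $z$ rises from $0$ to $1/2$.
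Thus $\eta\ge1/2$, and the distance from strategyproofness is at least $1/4$.
\end{remark}

\begin{remark}
We do not claim that the powers of $m$ in Theorems~\ref{thm:psp} and~\ref{thm:defect} are optimal.
The mechanism in Theorem~\ref{thm:tight} is not anonymous, so the best dependence on $m$ for anonymous mechanisms also remains open.
\end{remark}

\appendix
\section*{Appendix}

We write $\eps=1-r$ and fix a linear order $<$ on $M$.
The \emph{$c$-pattern} of a profile $P$ is $X^c(P)=(U(c,P_i))_{i\in N}$.
For distinct $a,b$ and $S\subseteq N$, let $Q^{ab}(S)$ be the profile in which the orders of the agents in $S$ begin with $a\succ b$, all other orders begin with $b\succ a$, and the remaining alternatives follow according to $<$.
Note that $Q^{ab}(S)=Q^{ba}(N\setminus S)$.

\section{Proof of Theorem \ref{thm:psp}}\label{app:psp}

Distances are at most $1$, so we may assume $\eps\le1/(2m)$.
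Under this assumption, every $r$-locally partially strategyproof mechanism $\varphi$ has the following two properties.

\begin{claim}\label{cl:swap}
Suppose that a swap moves $b$ above $a$ and changes the lottery by $\Delta$.
Put $\alpha=-\Delta_a$ and $\beta=\Delta_b$. Then
\begin{enumerate}[i.]
\item $\Delta_c=0$ for every $c$ that the agent ranks above both $a$ and $b$,
\item $\alpha,\beta\ge0$, $r\alpha\le\beta$, and $r\beta\le\alpha$,
\item $|\Delta_c|\le5\eps\beta$ for every $c\notin\{a,b\}$.
\end{enumerate}
\end{claim}

\begin{claim}\label{cl:raise}
Suppose that $P'$ arises from $P$ when some agents move $b$ up, each by any number of positions.
Then $\varphi_b(P')\ge\varphi_b(P)$, and $\varphi_c(P')\le\varphi_c(P)+5\eps$ for all $c\ne b$.
If $b$ passes $c$ in no agent's order, then $|\varphi_c(P')-\varphi_c(P)|\le5\eps$.
\end{claim}

We first deduce the theorem.
Fix $c$ and a profile, and go through the alternatives $b\ne c$ in decreasing order.
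In the round for $b$, each agent moves $b$ to the top if it ranks $b$ above $c$, and to the position just below $c$ otherwise.
By Claim~\ref{cl:raise}, each round changes $\varphi_c$ by at most $5\eps$.
The final profile depends only on the $c$-pattern of the initial one.
Hence $\varphi_c$ differs by at most $10m\eps$ between any two profiles with the same $c$-pattern.

Now let $U(c,P_i')\subseteq U(c,P_i)$ for all $i$.
Choose a profile with the same $c$-pattern as $P$ in which each agent $i$ lists $U(c,P_i')$ first.
Moving $c$ up turns it into a profile with the same $c$-pattern as $P'$, and this does not lower $\varphi_c$.
Therefore $\eta(\varphi)\le20m\eps$, and Theorem~\ref{thm:defect} gives $d(\varphi,\SP)=O(m^7\eps)$.
It remains to prove the claims.

\begin{proof}[Proof of Claim \ref{cl:swap}]
We use the discounted sums of \citet{MS21}.
Let the order before the swap be $j_1\succ\dots\succ j_m$, with $a=j_t$ and $b=j_{t+1}$, and let the order after it be $j_1'\succ\dots\succ j_m'$.

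For each $k\le m$, the function with value $r^l$ at $j_l$ for $l\le k$ and value $0$ elsewhere is a limit of consistent URBI$(r)$ utility functions.
For $k<m$, take the values $s^l$ for $l\le k$, $\theta s^l$ for $k<l<m$, and $0$ for $l=m$, and let $s\nearrow r$ and $\theta\searrow0$.
For $k=m$, take the values $s^l$ and note that $s^{l+1}-s^m\le s(s^l-s^m)$.
The same applies to the second order.
Thus the local constraints in the two directions give
\begin{equation}\label{eq:disc}
\sum_{l\le k}r^l\Delta_{j_l}\le0\le\sum_{l\le k}r^l\Delta_{j_l'}\qquad(k=1,\dots,m).
\end{equation}
For $k<t$ the two sums coincide, so they vanish, which proves~i.
The case $k=t$ gives $\alpha,\beta\ge0$.
For $k\ge t+1$, put $R_k=\sum_{l=t+2}^kr^{l-t}\Delta_{j_l}$.
Then \eqref{eq:disc} reads
\begin{equation}
r\alpha-\beta\le R_k\le\alpha-r\beta .
\end{equation}
Since $R_{t+1}=0$, statement~ii follows.
All $R_k$ lie in an interval of length $\eps(\alpha+\beta)$, so for $k\ge t+2$,
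\[
r^{k-t}|\Delta_{j_k}|=|R_k-R_{k-1}|\le\eps(\alpha+\beta).
\]
Finally, $r^{k-t}\ge1-m\eps\ge1/2$ and $\alpha\le\beta/r\le6\beta/5$, which proves~iii.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:raise}]
Go from $P$ to $P'$ by swaps that move $b$ up.
The associated gains $\beta$ are nonnegative and sum to $\varphi_b(P')-\varphi_b(P)\le1$.
A swap of $b$ with $c$ does not increase $\varphi_c$, and any other swap changes it by at most $5\eps\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:defect}}\label{app:defect}

Write $\eta=\eta(\varphi)$.
If $U(c,P_i')\subseteq U(c,P_i)$ for all $i$, then $P'$ can be reached from $P$ by swaps that never move $c$ down.
By Fact~\ref{fact:swap}, strategyproof mechanisms thus have defect $0$, and so $\eta\le2d(\varphi,\SP)$.

For the upper bound, we approximate $\varphi$ by a sum of terms that depend on one pair of alternatives or on one agent.
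We then repair these terms so that Fact~\ref{fact:swap} applies.

For every possible $c$-pattern $X=(X_i)_{i\in N}$, choose a profile with this pattern and let $F_c(X)$ be the value of $\varphi_c$ there.
Between profiles with the same $c$-pattern, $\varphi_c$ differs by at most $\eta$. Hence
\begin{equation}\label{eq:F}
|\varphi_c(P)-F_c(X^c(P))|\le\eta\qquad\text{for all }P.
\end{equation}
Write $X|b=(X_i\cap\{b\})_i$ and define
\begin{equation}\label{eq:H}
H_c(X)=F_c(X)-\sum_{b\ne c}F_c(X|b).
\end{equation}

Let $H$ be a real function on a product set $A^N$, and partition $N$ into $T$ and $S$.
For $X,X'\in A^T$ and $Y,Y'\in A^S$, we call
\[
\Box H(X,X';Y,Y')=H(X,Y)-H(X',Y)-H(X,Y')+H(X',Y')
\]
a \emph{mixed difference} of $H$.
We need two claims, which are proved at the end of this appendix.

\begin{claim}\label{cl:mixed}
All mixed differences of $H_c$ are $O(m^2\eta)$.
\end{claim}

\begin{claim}\label{cl:product}
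Let $|A|\le2^k$ for an integer $k\ge1$, and suppose that all mixed differences of $H:A^N\to\mathbb R$ have absolute value at most $\delta$.
Then there are functions $h_i:A\to\mathbb R$ with $H(x)=\sum_ih_i(x_i)+O(k\delta)$ for all $x\in A^N$.
\end{claim}

\paragraph{Step 1: an approximate decomposition.}
Apply the two claims with $A$ the set of subsets of $M\setminus\{c\}$ and $k=m-1$.
We obtain functions $h_{i,c}$ with
\begin{equation}\label{eq:Hsum}
H_c(X)=\sum_ih_{i,c}(X_i)+O(m^3\eta).
\end{equation}
For $a<b$, put $g_{ab}(S)=\varphi_a(Q^{ab}(S))$.
For $c\notin\{a,b\}$, the $c$-pattern of $Q^{ab}(S)$ does not depend on $S$.
Since probabilities sum to $1$, there is a constant $\kappa_{ab}$ such that $\varphi_b(Q^{ab}(S))=\kappa_{ab}-g_{ab}(S)+O(m\eta)$ for all $S$.
If $S=N_{ab}(P)$, then $Q^{ab}(S)$ has $a$-pattern $X^a(P)|b$ and $b$-pattern $X^b(P)|a$.
By \eqref{eq:F},
\begin{align*}
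F_a(X^a(P)|b)&=g_{ab}(N_{ab}(P))+O(\eta),\\
F_b(X^b(P)|a)&=\kappa_{ab}-g_{ab}(N_{ab}(P))+O(m\eta).
\end{align*}
Define the vector $D(P)=\sum_{a<b}g_{ab}(N_{ab}(P))\,(e_a-e_b)$.
Combining the last two equations with \eqref{eq:F}--\eqref{eq:Hsum}, and absorbing the constants $\kappa_{ab}$ into the functions $h_{1,b}$, we get
\begin{equation}\label{eq:decomp}
\varphi_c(P)=D_c(P)+\sum_ih_{i,c}(U(c,P_i))+O(m^3\eta).
\end{equation}

\paragraph{Step 2: making the total mass constant.}
Let $\sigma_i(P_i)=\sum_ch_{i,c}(U(c,P_i))$ and $\omega_i=\max\sigma_i-\min\sigma_i$.
Summing \eqref{eq:decomp} over $c$ gives $\sum_i\sigma_i(P_i)=1+O(m^4\eta)$ for every profile.
Comparing a profile that maximizes all $\sigma_i$ with one that minimizes them yields
\begin{equation}\label{eq:osc}
\sum_i\omega_i=O(m^4\eta).
\end{equation}
For $B\subseteq M$, put $\rho_i(B)=\sum_{b\in B}h_{i,b}(\{a\in B\mid a<b\})$.
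Given $c\notin B$, consider two preference orders.
The first lists $B$ according to $<$ and then $c$, the second lists $B\cup\{c\}$ according to $<$, and both continue in the same way.
Their values of $\sigma_i$ differ by $\rho_i(B)+h_{i,c}(B)-\rho_i(B\cup\{c\})$, so this number has absolute value at most $\omega_i$.
Define vectors $y_i(P_i)$ and $\chi(P)$ in $\mathbb R^M$ by
\[
y_{i,c}(P_i)=\rho_i(U(c,P_i)\cup\{c\})-\rho_i(U(c,P_i)),\qquad
\chi(P)=D(P)+\sum_iy_i(P_i).
\]
By \eqref{eq:decomp} and \eqref{eq:osc},
\begin{equation}
\xi:=\max_{P,c}|\chi_c(P)-\varphi_c(P)|=O(m^4\eta).
\end{equation}
The coordinates of $\chi(P)$ sum to $s=\sum_i\rho_i(M)$, which does not depend on $P$.

\paragraph{Step 3: restoring monotonicity.}
Fix $a<b$.
Suppose that a swap by agent $i$ moves $a$ above $b$, and let $B$ be the set of alternatives that $i$ ranks above both.
Then $y_i$ changes by $\lambda_i(B)(e_a-e_b)$, where
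\[
\lambda_i(B)=\rho_i(B\cup\{a\})+\rho_i(B\cup\{b\})-\rho_i(B)-\rho_i(B\cup\{a,b\}).
\]
Let $B_i$ minimize $\lambda_i$ over the subsets of $M\setminus\{a,b\}$, and put
\[
G(S)=g_{ab}(S)+\sum_{i\in S}\lambda_i(B_i).
\]
Given $S\subseteq S'$, choose a profile $P$ with $N_{ab}(P)=S$ in which each $i\in S'\setminus S$ lists $B_i$ first, then $b$, and then $a$.
Let $P'$ arise when all these agents swap $a$ and $b$. Then
\[
G(S')-G(S)=\chi_a(P')-\chi_a(P)\ge\varphi_a(P')-\varphi_a(P)-2\xi\ge-\eta-2\xi .
\]
Thus the nondecreasing set function $G^*(S)=\max_{S_0\subseteq S}G(S_0)$ satisfies
\[
t_{ab}(S):=G^*(S)-G(S)\in[0,\eta+2\xi].
\]
Having done this for every pair, define
\[
\chi^*(P)=\chi(P)+\sum_{a<b}t_{ab}(N_{ab}(P))\,(e_a-e_b).
\]
Return to the swap by agent $i$, and let $S$ be the set of agents who rank $a$ above $b$ before it.
The swap changes $\chi^*$ by
\[
\bigl(G^*(S\cup\{i\})-G^*(S)+\lambda_i(B)-\lambda_i(B_i)\bigr)(e_a-e_b),
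\]
which is a nonnegative multiple of $e_a-e_b$.
The reverse swap changes $\chi^*$ by the same multiple of $e_b-e_a$.
So $\chi^*$ satisfies the condition in Fact~\ref{fact:swap}.

\paragraph{Step 4: normalization.}
We have $\tau:=\max_{P,c}|\chi^*_c(P)-\varphi_c(P)|\le\xi+m(\eta+2\xi)=O(m^5\eta)$. Put
\[
\psi_c(P)=\frac{\chi_c^*(P)+\tau}{s+m\tau}.
\]
The numerator lies between $\varphi_c(P)$ and $\varphi_c(P)+2\tau$.
The denominator is the sum of the numerators, so it lies in $[1,1+2m\tau]$, and it does not depend on $P$.
Hence $\psi$ is a mechanism, and it is strategyproof by Fact~\ref{fact:swap}.
Since $\psi_c(P)\ge\varphi_c(P)/(1+2m\tau)$, we conclude that $d(\varphi,\psi)\le2m\tau=O(m^6\eta)$.

\medskip
Only the two claims are left.

\begin{proof}[Proof of Claim \ref{cl:mixed}]
Say that $X$ and $X'$ \emph{differ only in $b$} if $X_i\setminus\{b\}=X_i'\setminus\{b\}$ for all $i$.
We first show:
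\begin{equation}\label{eq:sep}
\begin{gathered}
\text{if $X,X'$ differ only in $b$ and $Y|b=Y'|b$, then}\\
|\Box F_c(X,X';Y,Y')|\le(2m+2)\eta .
\end{gathered}
\end{equation}
For $i\in T$, choose orders $P_i,P_i'$ in which $c$ has upper contour sets $X_i,X_i'$, and which are equal or differ by a swap of $b$ and $c$.
For $i\in S$, choose orders $P_i,P_i'$ in which $c$ has upper contour sets $Y_i,Y_i'$, and in which $b$ is first in both (if $b\in Y_i$) or last in both (if $b\notin Y_i$).
Consider the four profiles that combine $P_T$ or $P_T'$ with $P_S$ or $P_S'$.
Replacing $P_T$ by $P_T'$ preserves the $a$-pattern for every $a\notin\{b,c\}$, and replacing $P_S$ by $P_S'$ preserves the $b$-pattern.
So for every $a\ne c$, the mixed difference of $\varphi_a$ on these profiles has absolute value at most $2\eta$.
The mixed differences of all coordinates sum to $0$, so that of $\varphi_c$ has absolute value at most $2(m-1)\eta$.
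Together with \eqref{eq:F}, this proves \eqref{eq:sep}.

Now consider an arbitrary mixed difference $\Box H_c(X,X';Y,Y')$.
We can go from $X$ to $X'$ in $m-1$ steps, each of which concerns a single alternative $b$, and mixed differences add up along these steps.
It therefore suffices to prove the bound $O(m\eta)$ when $X$ and $X'$ differ only in $b$.
In this case, the terms for the other alternatives in \eqref{eq:H} cancel, and
\[
\Box H_c(X,X';Y,Y')=\Box F_c(X,X';Y,Y')-\Box F_c(X|b,X'|b;Y|b,Y'|b).
\]
By \eqref{eq:sep}, replacing $Y$ by $Y|b$ changes the first term by $O(m\eta)$, and so does replacing $Y'$ by $Y'|b$.
Now $Y|b$ and $Y'|b$ differ only in $b$.
By \eqref{eq:sep} with the roles of $T$ and $S$ exchanged, we may then replace $X$ by $X|b$ and $X'$ by $X'|b$ at a further cost of $O(m\eta)$.
This turns the first term into the second.
\end{proof}

For $|A|=2$, Claim~\ref{cl:product} is a form of the theorem of \citet{KR83}.
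We adapt their idea of combining duality with sparse, highly connected graphs \citep[see also][]{FFT16}, using superconcentrators.

\begin{fact}[\citealp{V76,P77}]\label{fact:super}
For every $L$, there is an acyclic directed graph with $O(L)$ edges, $L$ inputs (without incoming edges), and $L$ outputs (without outgoing edges, and distinct from the inputs), such that any set of inputs can be joined to any equally large set of outputs by vertex-disjoint directed paths.
\end{fact}

\begin{proof}[Proof of Claim \ref{cl:product}]
A \emph{table} is a list of \emph{rows} $x^1,\dots,x^L\in A^N$.
Its \emph{value} is $\sum_lH(x^l)$, and its $i$th \emph{column} is $(x_i^1,\dots,x_i^L)$.
Two tables are \emph{equivalent} if, for each $i$, their $i$th columns are rearrangements of each other.

\emph{Routing.}
Let $L$ be even, and for each $i$ let $I_i$ be a set of $L/2$ positions.
We construct permutations $\pi_i$ that map $I_i$ onto the first $L/2$ positions, such that applying $\pi_i$ to column $i$, for all $i$, changes the value of \emph{every} table with $L$ rows by $O(L\delta)$.

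Take two copies of the graph in Fact~\ref{fact:super} that share their inputs and outputs and are otherwise disjoint.
For each $i$, join the inputs in $I_i$ to the first $L/2$ outputs by disjoint paths in the first copy.
Join the other inputs to the other outputs by disjoint paths in the second copy.
These paths define $\pi_i$.

Place the rows of the table on the inputs, and an arbitrary fixed row $z$ on every other vertex.
Process the edges of the first copy and then those of the second, each in topological order of their starting vertices.
At each edge, exchange the $i$th entries of the rows at its two ends, for all $i$ whose paths use this edge.
This changes the sum of $H$ over all vertices by one mixed difference, so the total change is $O(L\delta)$.
In column $i$, each path carries the entry at its input to its output and leaves $z_i$ on its other vertices.
In the end, the outputs hold the permuted table and all other vertices hold $z$.
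The terms $H(z)$ cancel, which proves the assertion.

\emph{Sorting.}
Let $E(L)$ be the largest difference between the values of two equivalent tables with $L$ rows.
We show that $E(L)=O(kL\delta)$.
By appending the same rows to both tables, we may assume that $L$ is a power of $2$.

Order $A$ arbitrarily.
Route the $L/2$ smallest entries of each column into the first half, then do the same within each half, and so on.
After $j$ rounds the value has changed by $O(jL\delta)$, and the table consists of $2^j$ blocks.
In each column, each block holds the same entries, with multiplicities, as the corresponding block of the sorted column.
If $L\le2^{k+1}$, then $\log_2L$ rounds make two equivalent tables identical, and the bound follows.

Otherwise, apply $k+1$ rounds to both tables.
A sorted column changes its entry fewer than $2^k$ times.
So in each column, at least half of the $2^{k+1}$ blocks are constant, and the two tables agree on these blocks.
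Let $I_i$ consist of $L/2$ positions where the $i$th columns agree, and apply the resulting permutations $\pi_i$ to both tables.
Their first halves are now identical, and their second halves are equivalent.
Hence $E(L)\le O(kL\delta)+E(L/2)$, and summing the geometric series gives $E(L)=O(kL\delta)$.

\emph{Duality.}
By linear programming duality,
\[
\min_{(h_i)}\ \max_{x\in A^N}\Bigl|H(x)-\sum_ih_i(x_i)\Bigr|=\max_{p,p'}\ \sum_{x\in A^N}\bigl(p(x)-p'(x)\bigr)H(x),
\]
where $p$ and $p'$ range over nonnegative weights on $A^N$ that have total mass $1/2$ each and the same marginal on every coordinate.
These pairs form a rational polytope, so some optimal pair is rational.
For a suitable $L$, the numbers $2Lp(x)$ and $2Lp'(x)$ are the row multiplicities of two equivalent tables with $L$ rows.
The optimum is therefore at most $E(L)/(2L)=O(k\delta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:rd}}\label{app:rd}

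In the exact case, random dictatorship reflects the additivity of the power of coalitions \citep[cf.][]{M80}.
We show that this power is nearly additive and then use the following result.

\begin{fact}[\citealp{KR83}]\label{fact:kr}
Let $v:2^N\to\mathbb R$ satisfy $v(\emptyset)=0$ and $|v(S\cup T)-v(S)-v(T)|\le\delta$ for all disjoint $S,T$.
Then there are real numbers $\mu_i$ with $|v(S)-\sum_{i\in S}\mu_i|\le45\delta$ for all $S\subseteq N$.
\end{fact}

Again we may assume $\eps\le1/(2m)$, so that Claims~\ref{cl:swap} and~\ref{cl:raise} apply.
Write $x\approx y$ for $x-y=O(\eps)$.

\begin{claim}\label{cl:power}
There is a function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$ such that $v(S)+v(N\setminus S)\approx1$ for all $S$, and
\begin{equation}\label{eq:power}
\varphi_a(P)\ge v(N_a(P))-O(\eps)\qquad\text{for all $P$ and $a$.}
\end{equation}
\end{claim}

\begin{claim}\label{cl:add}
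This function satisfies $v(S\cup T)\approx v(S)+v(T)$ for all disjoint $S,T$.
\end{claim}

By Claim~\ref{cl:add} and Fact~\ref{fact:kr}, there are numbers $\mu_i$ with $v(S)\approx\sum_{i\in S}\mu_i$ for all $S$.
Since $v\ge0$, the negative $\mu_i$ sum to $O(\eps)$, so we may replace them by $0$.
Since $\sum_i\mu_i\approx1$, there is then a probability vector $w$ with $\sum_i|w_i-\mu_i|=O(\eps)$.
Now \eqref{eq:power} gives $\varphi_a(P)\ge\RD^w_a(P)-O(\eps)$ for all $P$ and $a$.
Summing over $a$ yields $d(\varphi,\RD^w)=O(m\eps)$.
If $\varphi$ is anonymous, the same bound holds for every permutation of $w$, and by convexity for their average, which is uniform.

\begin{proof}[Proof of Claim \ref{cl:power}]
For distinct $a,b$, put $v_{ab}(S)=\varphi_a(Q^{ab}(S))$.
We show that every profile $P$ with $N_a(P)=S$ satisfies
\begin{equation}\label{eq:two}
\varphi_a(P)\ge1-v_{ba}(N\setminus S)-6\eps\ge v_{ab}(S)-6\eps .
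\end{equation}
The second inequality holds because $v_{ab}(S)$ and $v_{ba}(N\setminus S)$ are the probabilities of $a$ and $b$ at the same profile.

For the first, let the agents in $S$ move $b$ to second place and all others move $b$ to the top.
Call the resulting profile $P'$.
By Claim~\ref{cl:raise}, $\varphi_a(P')\le\varphi_a(P)+5\eps$.
The profiles $P'$ and $Q^{ab}(S)$ differ only below $b$, so $\varphi_b(P')=v_{ba}(N\setminus S)$ by Claim~\ref{cl:swap}.i.
Now let the agents in $S$ swap $a$ and $b$, one at a time.
By unanimity, the final lottery is $e_b$.
Thus $a$ loses $\varphi_a(P')$ in total, while $b$ gains $1-\varphi_b(P')$.
Claim~\ref{cl:swap}.ii gives
\[
\varphi_a(P')\ge r\,(1-\varphi_b(P'))\ge1-v_{ba}(N\setminus S)-\eps,
\]
which proves \eqref{eq:two}.

Taking $P=Q^{ab}(S)$ in \eqref{eq:two} shows that $v_{ab}(S)+v_{ba}(N\setminus S)\approx1$.
For a third alternative $c$, taking $P=Q^{ac}(S)$ shows that $v_{ac}(S)\ge v_{ab}(S)-6\eps$, and so $v_{ab}(S)\approx v_{ac}(S)$ by symmetry.
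It follows that
\[
v_{ab}(S)\approx1-v_{ba}(N\setminus S)\approx1-v_{bc}(N\setminus S)\approx v_{cb}(S).
\]
So either index can be replaced by a third alternative at a cost of $O(\eps)$.
Since $m\ge3$, at most three such replacements lead from any ordered pair to any other.
Hence $v=v_{a_0b_0}$, for any fixed pair $(a_0,b_0)$, has the required properties.
Its values at $\emptyset$ and $N$ follow from unanimity.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:add}]
Suppose first that all first choices in a profile $P$ lie in $\{a,b\}$.
Then the lower bounds \eqref{eq:power} for $a$ and $b$ sum to $1-O(\eps)$. Therefore
\begin{equation}\label{eq:twotops}
\varphi_a(P)\approx v(N_a(P)),\qquad\varphi_b(P)\approx v(N_b(P)),\qquad\varphi_c(P)\approx0\ \text{ for }c\notin\{a,b\}.
\end{equation}
Now let $R=N\setminus(S\cup T)$, and take a profile $P$ with the orders
\[
R:\ a\succ b\succ c\succ\cdots,\qquad S:\ b\succ c\succ a\succ\cdots,\qquad T:\ c\succ a\succ b\succ\cdots.
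\]
If all agents in one of the three groups swap their first two choices, at most two first choices remain, and \eqref{eq:twotops} applies.
\begin{itemize}
\item If $T$ swaps, $\varphi_b$ changes by at most $5\eps$ by Claim~\ref{cl:raise}. Hence $\varphi_b(P)\approx v(S)$.
\item If $R$ swaps, $\varphi_c$ changes by at most $5\eps$. Hence $\varphi_c(P)\approx v(T)$.
\item If $S$ swaps, each single swap changes $\varphi_b+\varphi_c$ by at most $|\beta-\alpha|\le\eps(\alpha+\beta)$, by Claim~\ref{cl:swap}.ii.
The losses $\alpha$ and the gains $\beta$ each sum to at most $1$, so the total change is at most $2\eps$.
Hence $\varphi_b(P)+\varphi_c(P)\approx v(S\cup T)$.
\end{itemize}
Combining the three estimates proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

Let $k=m-1\ge2$, $M=\{b_1,\dots,b_k,z\}$, and $\delta=\min\{\eps/8,\,1/(4k)\}$.
The mechanism ignores all agents other than $1,\dots,k$.
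For $i\le k$, let $s_i(P)$ be the fraction of the agents in $\{1,\dots,k\}\setminus\{i\}$ who do not rank $b_i$ first.
Put $\delta_i(P)=\delta s_i(P)$ if agent $i$ ranks $b_i$ first, and $\delta_i(P)=0$ otherwise.
Let the vector $p^i(P)$ place mass $1/k-\delta_i(P)$ on the first choice of agent $i$ and mass $\delta_i(P)$ on its second choice.
Define
\begin{equation}
\varphi(P)=\sum_{i=1}^kp^i(P).
\end{equation}
This is a lottery.
If all agents share their first choice, then all $\delta_i(P)$ vanish, so $\varphi$ is unanimous.

\begin{claim}\label{cl:example}
The mechanism $\varphi$ is $r$-partially strategyproof.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:example}]
Consider an agent $j\le k$ whose utility function $u$ satisfies URBI$(r)$.
Normalize $u$ to have maximum $1$ and minimum $0$, so that the second choice has utility $u_2\le r$.
A misreport that keeps the first choice leaves all $\delta_i$ unchanged.
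It can only move mass from the true second choice to a worse alternative.

Now consider a misreport that changes the first choice.
Under truthful reporting, $u\cdot p^j\ge(1/k-\delta)+\delta u_2$.
Under the misreport, $u\cdot p^j\le(1/k-\delta)u_2+\delta$.
So the agent loses at least
\[
(1/k-2\delta)(1-u_2)\ge\frac{\eps}{2k}
\]
on the term $p^j$.
For $i\ne j$, the term $p^i$ can change only if $b_i$ is the true or the reported first choice of $j$.
There are at most two such terms, and in each of them mass at most $\delta/(k-1)$ moves.
The gain from them is at most $2\delta/(k-1)\le4\delta/k\le\eps/(2k)$.
Hence the misreport is not profitable.
\end{proof}

For statement~1, let each agent $i\le k$ report $b_i\succ z\succ\cdots$, and let all other agents rank $b_1$ first.
Every random dictatorship gives $z$ probability $0$, whereas $\varphi$ gives it
\[
k\delta=\min\{k\eps/8,\ 1/4\}\ge\min\{m\eps/12,\ 1/4\}.
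\]

For statement~2, let agent $1$ report $b_1\succ z\succ\cdots$, and let all others report $b_1\succ b_2\succ\dots\succ z$.
Then $z$ has probability $0$.
If all agents except agent $1$ swap $b_1$ and $b_2$, the $z$-pattern stays the same, but $z$ has probability $\delta$.
Thus $\eta(\varphi)\ge\delta$, and Theorem~\ref{thm:defect} gives $d(\varphi,\SP)\ge\delta/2\ge\min\{\eps/16,\,1/(8m)\}$.
\qed

\begin{thebibliography}{99}

\bibitem[Birrell and Pass(2011)]{BP11}
E.~Birrell and R.~Pass.
Approximately strategy-proof voting.
In \emph{Proceedings of IJCAI}, 67--72, 2011.

\bibitem[Brandt et~al.(2022)]{BLR22}
F.~Brandt, P.~Lederer, and R.~Romen.
Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes.
arXiv:2201.10418, 2022.

\bibitem[Carroll(2012)]{C12}
G.~Carroll.
When are local incentive constraints sufficient?
\emph{Econometrica}, 80:661--686, 2012.

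\bibitem[Cho(2016)]{Cho16}
W.~J. Cho.
Incentive properties for ordinal mechanisms.
\emph{Games and Economic Behavior}, 95:168--177, 2016.

\bibitem[Dutta et~al.(2007)]{DPS07}
B.~Dutta, H.~Peters, and A.~Sen.
Strategy-proof cardinal decision schemes.
\emph{Social Choice and Welfare}, 28:163--179, 2007.

\bibitem[Feige et~al.(2016)]{FFT16}
U.~Feige, M.~Feldman, and I.~Talgam-Cohen.
Approximate modularity revisited.
arXiv:1612.02034, 2016.

\bibitem[Gibbard(1977)]{G77}
A.~Gibbard.
Manipulation of schemes that mix voting with chance.
\emph{Econometrica}, 45:665--681, 1977.

\bibitem[Kalton and Roberts(1983)]{KR83}
N.~J. Kalton and J.~W. Roberts.
Uniformly exhaustive submeasures and nearly additive set functions.
\emph{Transactions of the American Mathematical Society}, 278:803--816, 1983.

\bibitem[Lederer(2025)]{L25}
P.~Lederer.
Strategyproof randomized social choice for restricted sets of utility functions.
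arXiv:2508.16195, 2025.

\bibitem[Leung et~al.(2015)]{LLP15}
S.~Leung, E.~Lui, and R.~Pass.
Stronger impossibility results for strategy-proof voting with i.i.d.\ beliefs.
arXiv:1504.02514, 2015.

\bibitem[McLennan(1980)]{M80}
A.~McLennan.
Randomized preference aggregation: Additivity of power and strategy proofness.
\emph{Journal of Economic Theory}, 22:1--11, 1980.

\bibitem[Mennle and Seuken(2020)]{MS20}
T.~Mennle and S.~Seuken.
Local sufficiency for partial strategyproofness.
arXiv preprint, July 2020.

\bibitem[Mennle and Seuken(2021)]{MS21}
T.~Mennle and S.~Seuken.
Partial strategyproofness: Relaxing strategyproofness for the random assignment problem.
\emph{Journal of Economic Theory}, 191:105144, 2021.

\bibitem[Mossel and R\'acz(2015)]{MR15}
E.~Mossel and M.~Z. R\'acz.
A quantitative Gibbard--Satterthwaite theorem without neutrality.
\emph{Combinatorica}, 35:317--387, 2015.

\bibitem[Pippenger(1977)]{P77}
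N.~Pippenger.
Superconcentrators.
\emph{SIAM Journal on Computing}, 6:298--304, 1977.

\bibitem[Sen(2011)]{S11}
A.~Sen.
The Gibbard random dictatorship theorem: A generalization and a new proof.
\emph{SERIEs}, 2:515--527, 2011.

\bibitem[Valiant(1976)]{V76}
L.~G. Valiant.
Graph-theoretic properties in computational complexity.
\emph{Journal of Computer and System Sciences}, 13:278--285, 1976.

\end{thebibliography}

\end{document}
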